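# Distributed Mirror Descent with Integral Feedback without Strong Convexity: Convergence and Sharp Last-Iterate Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents seeks to minimize a sum of local convex costs by continuous-time mirror descent with integral feedback. Sun and Shahrampour proved that these dynamics converge asymptotically when the sum is strongly convex. We remove strong convexity and determine the rate of the last iterate. For smooth convex costs with an interior minimizer, the objective gap of every agent and the squared disagreement are $o(t^{-1/2})$ for every strongly convex generating function. They are $o(t^{-(1+\nu)/2})$ when its gradient is $\nu$-Hölder, and in particular $o(1/t)$ in the Euclidean and entropic cases. The corresponding non-asymptotic bounds are dimension-free, and a two-agent example shows that they are sharp, up to logarithms, for every $\nu\in[0,1]$. We also prove asymptotic convergence for nonsmooth costs and boundary minimizers.

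## I. Introduction

Mirror descent (MD) adapts gradient descent to the geometry of a problem through a generating function $\phi$. In continuous time, centralized MD reduces the objective gap of a convex problem at the rate $1/t$, however irregular $\nabla\phi$ may be.

Sun and Shahrampour [1] studied a decentralized version in which each agent feeds back both its disagreement with its neighbors and the integral of that disagreement. Their main theorem says that all agents converge to the minimizer if the local costs are convex and differentiable and their sum is strongly convex. It gives no rate.

We analyze the same dynamics when the sum is only convex, and prove three results.

- The agents reach consensus and the optimal value, even for nonsmooth costs and boundary minimizers. Under a condition that is automatic in the setting of [1], they converge to one common minimizer (Theorem 2).
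- For smooth costs and an interior minimizer, the last iterate has error $o(t^{-(1+\nu)/2})$, where $\nu$ is the Hölder exponent of $\nabla\phi$. The value $\nu=0$ is always available (Theorem 3).
- No larger exponent holds uniformly over the problem class, and without a bound on the variation of $\nabla\phi$ there is no uniform rate at all (Theorem 4). So the regularity of $\nabla \phi$, which plays no role in the centralized rate, determines the distributed one.

### A. Related Literature

**I) Strongly Convex Problems:** Integral feedback comes from distributed gradient flows [2], [3]. Its mirror version is locally exponentially stable under additional differentiability assumptions [4]. Exponential rates for related dynamics, with strongly convex costs and Lipschitz $\nabla\phi$, appear in [5], [6]. The framework of [5] also admits convex, twice differentiable costs with interior minimizers.

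**II) Convex Problems:** Yu and Açıkmeşe [7] derived the dynamics from an RLC circuit and proved an $O(1/k)$ rate for the averaged iterates of a discretization. An averaged $O(1/k)$ rate for a variant that mixes dual variables is given in [6]. Chen et al. [8] add a Bregman damping term and obtain convergence and an averaged $O(1/t)$ rate for nonsmooth costs. Zhao et al. [9] reach $O(1/t^2)$ with different dynamics, whose gains grow without bound and whose output is a weighted average of the mirrored points. None of these rates controls the last iterate of the dynamics in [1], and Theorem 4 shows that the last iterate can be much worse than $1/t$.

**III) Proof Techniques:** We use the Fenchel coupling and the reciprocity condition as in [10]. The moving comparison point in Theorem 3 is a continuous-time form of a device of Zamani and Glineur [11], extended to centralized MD by Liu and Zhou [12]. Adding a primal-dual cross term to a Lyapunov function is standard (see, e.g., [3]). Recovering a worst-case function from a prescribed trajectory follows the interpolation approach of [13], [14].

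### B. Paper Organization

Section II states the assumptions and the dynamics. Section III proves convergence and the rates. Section IV constructs the worst-case example, and Section V lists what remains open.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | Euclidean norm and inner product |
| $\mathbf x$ | the stack of $x_1,\dots,x_n\in\mathbb R^d$ |
| $\mathbf 1\otimes a$ | the stack of $n$ copies of $a$ |
| $A^\dagger$ | pseudo-inverse of $A$ |
| $s_+$ | $\max\{s,0\}$ |

### B. Network Setting

**Assumption 1.** The graph on the $n\ge2$ agents is undirected and connected.

Let $\mathcal L$ be its Laplacian, with smallest positive eigenvalue $\lambda$ and largest eigenvalue $\Lambda$. Put $\mathbf L=\mathcal L\otimes I_d$ and $\mathbf S=\mathbf L^{1/2}$. For all stacked vectors,
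$$\|x_i-x_j\|^2\le\frac2\lambda\|\mathbf{Sx}\|^2,\qquad \|\mathbf S^\dagger\mathbf z\|^2\le\frac n{2\lambda}\max_{i,j}\|z_i-z_j\|^2. \tag{1}$$

### C. Distributed Optimization Problem

The agents minimize $F=\sum_{i}f_i$ over $\mathcal X$, the closure of the domain of the generating function $\phi$. The unconstrained setting of [1] is $\operatorname{dom}\phi=\mathbb R^d$.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 3.** The set $\mathcal X^\star$ of minimizers of $F$ over $\mathcal X$ contains a point $x^\star\in\operatorname{dom}\phi$. We write $F^\star=F(x^\star)$.

### D. Centralized Mirror Descent

**Assumption 4.** The function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex.

The conjugate $\phi^\star$ is then finite, and $\nabla\phi^\star$ is $\mu^{-1}$-Lipschitz. The Fenchel coupling satisfies
$$\mathcal D(a,z)\triangleq\phi(a)+\phi^\star(z)-\langle a,z\rangle\ \ge\ \frac\mu2\|a-\nabla\phi^\star(z)\|^2, \tag{2}$$
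and it vanishes when $a=\nabla\phi^\star(z)$. For $z=\nabla\phi(x)$ it is the Bregman divergence between $a$ and $x$.

For differentiable $F$, centralized MD is $\dot z=-\nabla F(x)$, $x=\nabla\phi^\star(z)$. Along it, $F(x)$ is nonincreasing and $\frac d{dt}\mathcal D(x^\star,z)\le F^\star-F(x)$. Hence, for every $\phi$,
$$F(x(t))-F^\star\le \mathcal D(x^\star,z(0))/t. \tag{3}$$

### E. Distributed Mirror Descent with Integral Feedback

With $f(\mathbf x)=\sum_if_i(x_i)$, the dynamics of [1] are
$$\dot{\mathbf z}\in-\partial f(\mathbf x)-\mathbf{Lx}-\mathbf y,\qquad \dot{\mathbf y}=\mathbf{Lx},\qquad x_i=\nabla\phi^\star(z_i), \tag{4}$$
with $\mathbf y(0)=0$ and arbitrary $\mathbf z(0)$. Solutions are locally absolutely continuous and satisfy (4) almost everywhere. They exist locally because the right side is upper semicontinuous with nonempty compact convex values. They are unique when the $\nabla f_i$ are locally Lipschitz.

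## III. Main Results

We first center the dynamics at an optimal multiplier. We then prove convergence, and finally the rate.

### A. Equilibrium Analysis

If the minimizers lie on the boundary of $\mathcal X$, the variable $\mathbf z$ may have no equilibrium. The following lemma provides what we need in its place.

**Lemma 1.** Under Assumptions 1–4, there is $\mathbf y^\star\in\operatorname{range}\mathbf S$ such that the functions
$$G_i(x)\triangleq f_i(x)-f_i(x^\star)+\langle y_i^\star,x-x^\star\rangle$$
are nonnegative on $\mathcal X$, vanish on $\mathcal X^\star$, and sum to $F-F^\star$.

*Proof.* By optimality, there are $g_i\in\partial f_i(x^\star)$ whose mean $\bar g$ satisfies $\langle\bar g,x-x^\star\rangle\ge0$ on $\mathcal X$. Put $y_i^\star=\bar g-g_i$. These vectors sum to zero, so $\mathbf y^\star\in\operatorname{range}\mathbf S$ and $\sum_iG_i=F-F^\star$. Convexity gives $G_i(x)\ge\langle\bar g,x-x^\star\rangle\ge0$ on $\mathcal X$. On $\mathcal X^\star$ the $G_i$ are nonnegative and sum to zero, so each vanishes. ∎

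Let $G(\mathbf x)=\sum_iG_i(x_i)$, $\mathbf v=\mathbf{Sx}$ and $\mathbf w=\mathbf S^\dagger(\mathbf y-\mathbf y^\star)$. Then $\mathbf v,\mathbf w\in\operatorname{range}\mathbf S$, and (4) becomes
$$\dot{\mathbf z}=-\mathbf g-\mathbf{Sv}-\mathbf{Sw},\qquad\dot{\mathbf w}=\mathbf v,\qquad\mathbf g\in\partial G(\mathbf x). \tag{5}$$

### B. Global Asymptotic Convergence

**Theorem 2.** Under Assumptions 1–4, every maximal solution of (4) exists for all $t\ge0$, and for all $i,j\in[n]$,
$$\|x_i-x_j\|\to0,\qquad F(x_i)\to F^\star,\qquad\operatorname{dist}(x_i,\mathcal X^\star)\to0.$$
All agents converge to one point $x_\infty\in\mathcal X^\star$ if either of the following holds:

(a) $x^\star\in\operatorname{int}\operatorname{dom}\phi$;

(b) (reciprocity) $\mathcal D(a,z_k)\to0$ whenever $\nabla\phi^\star(z_k)\to a\in\mathcal X^\star$.

*Proof.* For $a\in\mathcal X^\star\cap\operatorname{dom}\phi$, we extend the Lyapunov function of [1] by setting
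$$V_a=\sum_i\mathcal D(a,z_i)+\tfrac12\|\mathbf w\|^2.$$
By (5) and Lemma 1,
$$\dot V_a=-\langle\mathbf x-\mathbf 1\otimes a,\mathbf g\rangle-\|\mathbf v\|^2\le-G(\mathbf x)-\|\mathbf v\|^2\le0. \tag{6}$$
By (2), $\mathbf x$ and $\mathbf w$ are bounded. Hence $\dot{\mathbf z}$ is bounded, the solution is global, and $\mathbf x$ is Lipschitz in time. The nonnegative function $G(\mathbf x)+\|\mathbf v\|^2$ is therefore Lipschitz in time. It is integrable by (6), so it tends to zero. Every cluster point of $\mathbf x$ thus has the form $\mathbf 1\otimes a$ with $a\in\mathcal X^\star$. This proves the three limits.

Under either (a) or (b), we claim that
$$\mathbf x(t_k)\to\mathbf 1\otimes a,\ \ t_k\to\infty\quad\Longrightarrow\quad\mathcal D(a,z_i(t_k))\to0\ \text{ for all }i. \tag{7}$$
In particular, $a\in\operatorname{dom}\phi$. Under (b), this is the hypothesis. Under (a), $\phi$ is bounded on a ball of some radius $\rho>0$ around $x^\star$, so
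$$\mathcal D(x^\star,z)\ge\rho\|z\|-\text{const}. \tag{8}$$
Then $z_i$ is bounded. Each cluster point $z$ of $z_i(t_k)$ has $\nabla\phi^\star(z)=a$, so $\mathcal D(a,z)=0$, and (7) follows.

Let $\mathbf 1\otimes a$ and $\mathbf 1\otimes a'$ be cluster points. By (6), $V_a-V_{a'}$ has a limit. Along a sequence approaching $\mathbf 1\otimes a$, (2) and (7) show that this limit is at most $-\frac{n\mu}2\|a-a'\|^2$. Along a sequence approaching $\mathbf 1\otimes a'$, it is at least $\frac{n\mu}2\|a-a'\|^2$. Hence $a=a'$. ∎

Case (a) contains the main theorem of [1].

### C. Last-Iterate Convergence Rate

Put $V_0=V_{x^\star}(0)$, $R=\sqrt{2V_0/\mu}$ and $\mathcal Z=\{z:\mathcal D(x^\star,z)\le V_0\}$. By (6), $z_i(t)\in\mathcal Z$ and $\|x_i(t)-x^\star\|\le R$ at all times.

**Assumption 5.** The point $x^\star$ lies in $\operatorname{int}\operatorname{dom}\phi$. Each $f_i$ is differentiable, with $\ell$-Lipschitz gradient on the ball of radius $3R$ around $x^\star$. The numbers $H$ and $\nu\in[0,1]$ satisfy, with $0^0=1$,
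$$\|z-z'\|\le H\|\nabla\phi^\star(z)-\nabla\phi^\star(z')\|^\nu\qquad\text{for all }z,z'\in\mathcal Z. \tag{9}$$

For differentiable $\phi$, (9) says that $\nabla\phi$ is $\nu$-Hölder on a compact set. For $\nu=0$ it is no restriction, since $\mathcal Z$ is bounded by (8) and we may take $H=\operatorname{diam}\mathcal Z$.

We measure optimality, disagreement and multiplier error together:
$$E(t)\triangleq\max_i\big(F(x_i(t))-F^\star\big)+\|\mathbf{Sx}(t)\|^2+\|\mathbf w(t)\|^2.$$

**Theorem 3.** Under Assumptions 1–5, for all $t>0$,
$$E(t)\le C\left[\frac{V_0}t+H\Big(\frac{V_0}t\Big)^{(1+\nu)/2}\right], \tag{10}$$
where $C$ depends only on $\ell$, $\mu$ and the graph. Moreover, $E(t)=o(t^{-(1+\nu)/2})$ along each trajectory.

*Proof.* If $V_0=0$, then $E\equiv0$. Otherwise fix a horizon $T>0$ and define
$$\varepsilon=\sqrt{V_0/T},\qquad A=\max\{1,6\Lambda/\mu\},\qquad h=H\sqrt{n/(2\lambda)}\,\max\{1,\sqrt{2/\lambda}\},$$
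$$\tau=\max\{4,\ 128\ell/\lambda,\ 32\sqrt A\,h\,\varepsilon^{\nu-1}\},\qquad\beta(t)=\frac1{T+\tau-t}\quad(0\le t\le T).$$
Thus $\dot\beta=\beta^2$ and $\beta\le1/\tau\le1/4$.

*Step 1: a moving comparison point.* Define $\mathbf u$ and a scalar $p$ by
$$\dot{\mathbf u}=\beta(\mathbf x-\mathbf u),\quad\mathbf u(0)=\mathbf 1\otimes x^\star,\qquad\dot p=\beta\Big(\sum_i\phi(x_i)-p\Big),\quad p(0)=n\phi(x^\star).$$
Here $\phi(x_i)=\langle x_i,z_i\rangle-\phi^\star(z_i)$ is continuous in time. Both $\mathbf u$ and $p$ are averages of their initial values and past inputs, with the same weights. So $\|u_i-x^\star\|\le R$, and Jensen's inequality gives $p\ge\sum_i\phi(u_i)$. By (2),
$$\Delta\triangleq p+\sum_i\phi^\star(z_i)-\langle\mathbf u,\mathbf z\rangle\ge\frac\mu2\|\mathbf x-\mathbf u\|^2.$$
Differentiation gives $\dot\Delta=\langle\mathbf x-\mathbf u,\dot{\mathbf z}\rangle-\beta\Delta$, that is, $\frac d{dt}(\beta\Delta)=\beta\langle\mathbf x-\mathbf u,\dot{\mathbf z}\rangle$.

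Let $J=\langle\mathbf g-\nabla G(\mathbf u),\mathbf x-\mathbf u\rangle$. Using (5), we obtain
$$\frac d{dt}\Big[G(\mathbf u)+\beta\Delta+\frac\beta2\|\mathbf w\|^2\Big]=-\beta J-\beta\|\mathbf v\|^2+\beta\langle\mathbf{Su},\mathbf v+\mathbf w\rangle+\frac{\beta^2}2\|\mathbf w\|^2. \tag{11}$$

For $a,b$ within distance $R$ of $x^\star$, we have the standard inequality
$$G_i(a)-G_i(b)-\langle\nabla G_i(b),a-b\rangle\ge\frac1{2\ell}\|\nabla G_i(a)-\nabla G_i(b)\|^2.$$
Its usual proof applies the descent lemma at $a-(\nabla G_i(a)-\nabla G_i(b))/\ell$, which lies within $3R$ of $x^\star$. Also $\nabla G_i(x^\star)=0$, because $x^\star$ is an interior minimizer of $G_i$. Therefore
$$\|\nabla G(\mathbf u)\|^2\le2\ell G(\mathbf u),\qquad\|\mathbf g\|^2\le2\ell J+4\ell G(\mathbf u). \tag{12}$$

*Step 2: the disagreement of the comparison point.* Put $\mathbf q=\mathbf{Su}-\beta\mathbf w$. Then $\dot{\mathbf q}=-\beta\mathbf q-2\beta^2\mathbf w$, so
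$$\frac d{dt}\frac{\|\mathbf q\|^2}{4\beta}=-\frac34\|\mathbf q\|^2-\beta\langle\mathbf q,\mathbf w\rangle.$$
Define the following sum of nonnegative terms:
$$P=G(\mathbf u)+\beta\Delta+\frac\beta2\|\mathbf w\|^2+\frac{\|\mathbf q\|^2}{4\beta}.$$
By (11),
$$\dot P=-\beta J-\beta\|\mathbf v\|^2+\beta\langle\mathbf q+\beta\mathbf w,\mathbf v\rangle+\frac32\beta^2\|\mathbf w\|^2-\frac34\|\mathbf q\|^2.$$
The third term is at most $\frac\beta2\|\mathbf v\|^2+\beta\|\mathbf q\|^2+\beta^3\|\mathbf w\|^2$. Hence
$$\dot P\le-\beta J-\frac\beta2\|\mathbf v\|^2+2\beta^2\|\mathbf w\|^2. \tag{13}$$
Since $\mathbf v=\mathbf S(\mathbf x-\mathbf u)+\mathbf q+\beta\mathbf w$ and $\beta\le1/4$, we also have
$$\beta\|\mathbf v\|^2\le\frac{6\Lambda}\mu\beta\Delta+3\beta\|\mathbf q\|^2+3\beta^3\|\mathbf w\|^2\le AP. \tag{14}$$

*Step 3: the multiplier.* We cancel the last term of (13) using the dual disagreement $\mathbf r=\mathbf S^\dagger\mathbf z$. From (1), (9) and $s^\nu\le\varepsilon^{\nu-1}\max\{\varepsilon,s\}$, we get $\|\mathbf r\|\le h\varepsilon^{\nu-1}\max\{\varepsilon,\|\mathbf v\|\}$. The choice of $\tau$ and $\beta\tau\le1$ then give
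$$\beta\|\mathbf r\|\le\frac M{32\sqrt A},\qquad M\triangleq\max\{\beta\tau\varepsilon,\|\mathbf v\|\}. \tag{15}$$

Let $Q=\langle\mathbf w,\mathbf r\rangle+\frac12\|\mathbf w\|^2$. As $\dot{\mathbf r}=-\mathbf S^\dagger\mathbf g-\mathbf v-\mathbf w$,
$$\frac d{dt}(8\beta^2Q)=8\beta^2\Big[\langle\mathbf v,\mathbf r\rangle-\|\mathbf w\|^2-\langle\mathbf w,\mathbf S^\dagger\mathbf g\rangle+2\beta\langle\mathbf w,\mathbf r\rangle+\beta\|\mathbf w\|^2\Big].$$
The last three terms in the bracket are at most $\frac14\|\mathbf w\|^2+\|\mathbf g\|^2/\lambda$, $\frac14\|\mathbf w\|^2+4\beta^2\|\mathbf r\|^2$ and $\frac14\|\mathbf w\|^2$, respectively. By (15), $8\beta^2\|\mathbf v\|\|\mathbf r\|+32\beta^4\|\mathbf r\|^2\le\frac\beta2M^2$. Thus
$$\frac d{dt}(8\beta^2Q)\le-2\beta^2\|\mathbf w\|^2+\frac\beta2\|\mathbf v\|^2+\frac12\beta^3\tau^2\varepsilon^2+\frac{8\beta^2}\lambda\|\mathbf g\|^2. \tag{16}$$

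*Step 4: the Lyapunov function.* Set $U=P+8\beta^2Q+\varepsilon^2$. By (14) and (15),
$$8\beta^2|\langle\mathbf w,\mathbf r\rangle|\le\frac\beta4\|\mathbf w\|^2+64\beta^3\|\mathbf r\|^2\le\frac P2+\frac{P+\varepsilon^2}{16}.$$
Together with $4\beta^2\|\mathbf w\|^2\le2P$, this gives $P/4\le U\le4P+2\varepsilon^2$.

Add (13) and (16), and use (12). The terms in $J$ have a nonpositive sum because $16\ell\beta\le\lambda$. We are left with
$$\dot U\le\frac12\beta^3\tau^2\varepsilon^2+\frac{32\ell}\lambda\beta^2G(\mathbf u)\le\frac12\beta^3\tau^2\varepsilon^2+\tau\beta^2U.$$
Initially $\mathbf q=-\beta\mathbf w$, so $P(0)\le\frac32\beta(0)V_0\le\frac32\varepsilon^2$ and $U(0)\le8\varepsilon^2$. Moreover, $\int_0^T\tau\beta^2\le1$ and $\int_0^T\tau^2\beta^3\le\frac12$. Grönwall's inequality yields
$$P(T)\le4U(T)\le4e\big(8+\tfrac14\big)\varepsilon^2\le90\,\varepsilon^2.$$

At time $T$ we have $\beta=1/\tau$. Hence $G(\mathbf u)$, $\|\mathbf x-\mathbf u\|^2$, $\|\mathbf w\|^2$ and $\|\mathbf v\|^2$ are all at most $C\tau\varepsilon^2$. By smoothness, (12) and (1),
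$$F(x_i)-F^\star=G(\mathbf 1\otimes x_i)\le2G(\mathbf u)+\ell\|\mathbf 1\otimes x_i-\mathbf u\|^2\le C\tau\varepsilon^2.$$
Since $\tau\varepsilon^2\le C(\varepsilon^2+H\varepsilon^{1+\nu})$, this proves (10).

*Step 5: the little-$o$ bound.* Let $x_\infty$ be the limit in Theorem 2. By (7) and (10), $V_{x_\infty}(s)\to0$. Repeat Steps 1–4 from time $s$, starting $\mathbf u$ at $\mathbf 1\otimes x_\infty$ and $p$ at $n\phi(x_\infty)$. The constants are unchanged, since $G(\mathbf 1\otimes x_\infty)=0$, all $x_i,u_i$ stay within $R$ of $x^\star$, and all $z_i$ stay in $\mathcal Z$. This gives (10) with $V_{x_\infty}(s)/(t-s)$ in place of $V_0/t$. Take $s=t/2$. ∎

**Remark.** The negative entropy on the orthant, used in the simulation of [1], is strongly convex only on bounded sets. It is nevertheless covered. Inequality (6) does not use strong convexity, and it confines the agents to a bounded Kullback–Leibler sublevel set. Restricting $\phi$ to a larger box gives Assumption 4 without changing the trajectory, and Theorem 2(b) applies. If the costs are smooth and $x^\star$ has positive entries, then (9) holds with $\nu=1$ along the trajectory, which is the only place it is used. Thus $E(t)=o(1/t)$.

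## IV. A Worst-Case Example

We now show that (10) has the right exponent. Call an instance *admissible* if:

- the graph is a single edge;
- $f_1,f_2$ are convex with $1$-Lipschitz gradients, and $x^\star=0$ minimizes $F$;
- $\phi:\mathbb R^d\to\mathbb R$ is continuously differentiable and $\mu$-strongly convex;
- $V_0\le1$.

The dimension $d$ may depend on the instance.

**Theorem 4.** There are absolute constants $\mu,H,c>0$ with the following properties.

(a) For every $\nu\in[0,1)$, there are admissible instances satisfying (9) with $(H,\nu)$, and corresponding times $t\to\infty$, at which both $\max_iF(x_i(t))-F^\star$ and $\|x_1(t)-x_2(t)\|^2$ are at least
$$c\,t^{-(1+\nu)/2}(\log t)^{-2(1+\nu)/(1-\nu)}.$$

(b) If no common bound (9) is imposed, there are admissible instances and corresponding times $t\to\infty$ at which both quantities are at least $c$.

Part (b) rules out a distributed analogue of (3). The case $\nu=1$ is elementary: with $\phi=x^2/2$, $f_i=x^2/(2T)$ and $x_i(0)=1$, the gap at time $T$ is $e^{-2}/T$.

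We prescribe a trajectory with two blocks of coordinates and then find a generating function that produces it. In the first block the agents agree and descend slowly. This descent supplies the energy for a growing oscillation of the multiplier in the second block. Finally, the dual variables hit a wall, which turns that energy into primal error.

Fix an integer $K\ge1$, a number $\alpha\in(0,1]$, and $\tau\ge\max\{K^2,\tau_0\}$. Put
$$\omega=\tau^{-1/2},\qquad T=\tau(e^K-1),\qquad b^2=c_1\alpha e^{-K}.$$
Here $\tau_0$ is a large absolute constant and $c_1\le1$ a small one. In this section $c$, $C$ and the constants in $O(\cdot)$ are absolute. We shift time so that the run starts at $-T$, and write $t^+=\max\{s,t\}$.

### A. The Prescribed Trajectory

**– Slow block.** Let $\Theta=\{\theta\in\mathbb R_+^{K+1}:\sum_k\theta_k\le1\}$, with indices $k=0,\dots,K$, and let
$$\mathcal M(a)=\max_{\theta\in\Theta}\big\{\langle\theta,a\rangle-\tfrac12\|\theta\|^2\big\}.$$
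This function is convex and nonnegative, $\mathcal M(0)=0$, and $\nabla\mathcal M$ is the projection onto $\Theta$. Define
$$\rho_k=\frac{\sqrt\alpha\,e^{-k/2}}K,\qquad f_0(\bar x)=\frac\alpha{\tau e^K}\,\mathcal M\big((\bar x_k/\rho_k)_k\big).$$
The gradient of $f_0$ has Lipschitz constant at most $K^2/\tau\le1$.

Parametrize $t\in[-T,0]$ by $\sigma\in[0,K]$ through $\tau-t=\tau e^{K-\sigma}$. Primes denote $d/d\sigma$. Set
$$\theta_k=(1-|\sigma-k|)_+,\qquad\chi_k=\min\{1,(k+2-\sigma)_+\},\qquad a_k=\theta_k+2(K-\sigma)\chi_k.$$
We have $\sum_k\theta_k=1$ and $\chi_k\le1$, with $\chi_k=1$ whenever $\theta_k>0$. So $\langle a-\theta,\tilde\theta-\theta\rangle\le0$ for all $\tilde\theta\in\Theta$, which means $\nabla\mathcal M(a)=\theta$.

Put $\bar x_k=\rho_ka_k$, and define $\bar z$ by $\dot{\bar z}=-\nabla f_0(\bar x)$, $\bar z(-T)=0$. Then $\bar z_k'=-\alpha e^{-\sigma}\theta_k/\rho_k$. Since $|a_k|,|a_k'|\le CK$ and $a_k=0$ for $\sigma\ge k+2$,
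$$\|\bar x'\|+K^{-1}\|\bar z'\|\le C\sqrt\alpha\,e^{-\sigma/2},\qquad\|\bar x\|+K^{-1}\|\bar z\|\le C\sqrt\alpha. \tag{17}$$
Almost everywhere $a_k'\le0$, and $a_k'\le-1$ for $\sigma<k+1$. Therefore
$$\langle\bar x'(\tilde\sigma),\bar z'(\sigma)\rangle=\alpha e^{-\sigma}\sum_k\theta_k(\sigma)\big(-a_k'(\tilde\sigma)\big)\ge0.$$
This is at least $\alpha e^{-\sigma}/2$ if $|\tilde\sigma-\sigma|\le\frac12$, because the indices $k\le\sigma-\frac12$ carry at most half of the weight $\theta(\sigma)$.

Consider
$$\bar B(t,s)=\int_s^t\langle\bar x(r)-\bar x(s),\dot{\bar z}(r)\rangle\,dr.$$
Let $\sigma_1\le\sigma_2$ be the parameters of $s$ and $t$, in either order. Then $\bar B$ is the integral of the preceding inner product over one of the two triangles into which the diagonal cuts $[\sigma_1,\sigma_2]^2$. With (17), this gives
$$\bar B\ge c\alpha e^{-\sigma_1}\min\{1,\sigma_2-\sigma_1\}^2\ge c\big(\|\bar x(t)-\bar x(s)\|^2+K^{-2}\|\bar z(t)-\bar z(s)\|^2\big). \tag{18}$$
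Suppose $|t-s|\ge\delta\tau$ with $\delta\in(0,1]$. The integrand is nonnegative, so we may restrict to the time interval $[t^+-\delta\tau,t^+]$, whose $\sigma$-length is at least $\delta\tau/(2(\tau-t^+))$. The first inequality in (18) then gives
$$\bar B\ge c\delta^2\alpha e^{-K}\frac\tau{\tau-t^+}\ge c\delta^2\alpha e^{-K}e^{2t^+/\tau}. \tag{19}$$

**– Oscillating block.** Let $N=\lceil T\rceil$ and identify $\mathbb C^N$ with $\mathbb R^{2N}$. For $j\in[N]$, put $\omega_j=\omega(1+j/N)$, $\kappa_j=\omega^2+\mathrm i\,\omega_j$ and
$$\eta_j(t)=bN^{-1/2}e^{\kappa_jt},\qquad\xi_j=\kappa_j\eta_j,\qquad\zeta_j=-(3+2/\kappa_j)\eta_j.$$
These functions satisfy
$$\dot\eta=\xi,\qquad\dot\zeta=-3\xi-2\eta. \tag{20}$$
With $W(t)=\|\eta(t)\|^2=b^2e^{2t/\tau}$, we have
$$\|\xi\|\le3\omega\sqrt W,\qquad\omega^{-2}\|\dot\xi\|+\omega\|\zeta\|+\|\dot\zeta\|\le C\sqrt W,\qquad\langle\xi,\dot\zeta\rangle=-3\|\xi\|^2-\dot W=O(W/\tau). \tag{21}$$

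Let $\Gamma(v)=\int_1^2\cos(rv)\,dr$. We have $-\overline{\kappa_j}(3+2/\kappa_j)=2+O(\omega)$. For $|u|\le T$, the Riemann sum $N^{-1}\sum_j\cos(\omega_ju)$ differs from $\Gamma(\omega u)$ by at most $\omega T/N\le\omega$. So for $s,t\in[-T,0]$,
$$\langle\xi(s),\zeta(t)\rangle=2\sqrt{W(s)W(t)}\,\big[\Gamma(\omega(t-s))+O(\omega)\big]. \tag{22}$$
For the derivatives, the $j$th term gains the factor $|\kappa_j|^2\ge\omega^2$. Since $2\cos1>1$,
$$\langle\dot\xi(s),\dot\zeta(t)\rangle\ge\omega^2\sqrt{W(s)W(t)}\qquad\text{if }\omega|t-s|\le\tfrac12. \tag{23}$$

**– Local functions.** On $\mathbb R^{K+1}\times\mathbb R^{2N}$, take
$$f_{1,2}(\bar x,\xi)=f_0(\bar x)+\tfrac12\|\xi\|^2\pm2\langle\eta(-T),\xi\rangle.$$
Then $F=2f_0+\|\xi\|^2$ has minimum $0$ at the origin. By (20), the curves
$$x_{1,2}=(\bar x,\pm\xi),\qquad z_{1,2}=(\bar z,\pm\zeta),\qquad y_{1,2}=\big(0,\pm2(\eta-\eta(-T))\big)$$
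satisfy both differential equations in (4), with $\mathbf y(-T)=0$. It remains to arrange $z_i=\nabla\phi(x_i)$ for one common $\phi$.

### B. The Generating Function

Let $p(t)=\int_{-T}^t\langle x_i,\dot z_i\rangle$, which is the same for both agents. Define the weighted norm $\|(\bar z,\zeta)\|_*^2=K^{-2}\|\bar z\|^2+\omega^2\|\zeta\|^2$.

**Lemma 5.** For suitable $c_1$ and $\tau_0$, there is an absolute $\mu\in(0,1]$ such that, for all $s,t\in[-T,0]$ and $i,j\in\{1,2\}$,
$$p(t)-p(s)-\langle x_j(s),z_i(t)-z_j(s)\rangle\ge\mu\big(\|x_i(t)-x_j(s)\|^2+\|z_i(t)-z_j(s)\|_*^2\big).$$

*Proof.* The left side equals $\bar B+B^\pm$, where the sign is $+$ if $i=j$ and $-$ otherwise, and
$$B^\pm=\int_s^t\langle\xi,\dot\zeta\rangle\,dr-\langle\xi(s),\pm\zeta(t)-\zeta(s)\rangle.$$
Put $D^\pm=\|{\pm\xi(t)}-\xi(s)\|^2+\omega^2\|{\pm\zeta(t)}-\zeta(s)\|^2$. By (21), $D^\pm\le CW(t^+)$. By (18), it suffices to prove $\frac12\bar B+B^\pm\ge cD^\pm$.

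We have $\Gamma(0)=1$, $|\Gamma(v)|<1$ for $v\ne0$, and $|\Gamma(v)|\le2/|v|$. So for some $c_0>0$, $1+\Gamma\ge c_0$ everywhere and $1-\Gamma(v)\ge c_0$ for $|v|\ge\frac12$.

*Case 1: the sign is $+$ and $\omega|t-s|\le\frac12$.* Here $B^+$ is the integral of $\langle\dot\xi(\tilde r),\dot\zeta(r)\rangle$ over a triangle of area $(t-s)^2/2$, on which $W$ varies by a bounded factor. By (23) and (21), $B^+\ge c\omega^2W(s)(t-s)^2\ge cD^+$.

*Case 2: $|t-s|\le\delta\tau$, and Case 1 does not apply.* By (21) and (22),
$$B^\pm=2W(s)\big[1\mp\Gamma(\omega(t-s))+O(\delta+\omega)\big].$$
Fix an absolute $\delta$ small enough and $\tau_0$ large enough. Then $B^\pm\ge c_0W(s)\ge cD^\pm$.

*Case 3: $|t-s|>\delta\tau$.* By (21) and (22), $B^\pm\ge-CW(t^+)$. By (19), $\bar B\ge c\delta^2W(t^+)/c_1$. For $c_1$ small enough, $\frac12\bar B+B^\pm\ge D^\pm$. ∎

**– Position of the wall.** By (21) and (22),
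$$\pi(t)\triangleq\frac{\langle\xi(0),\zeta(t)-\mu\xi(t)\rangle}{2b^2}=e^{t/\tau}\Gamma(\omega t)+O(\omega).$$
For $\tau_0$ large, $|\pi|<\frac12$ on $[-T,-8/\omega]$ and $\pi(0)>\frac34$. Let $t_0\in(-8/\omega,0)$ be the first time at which $|\pi(t)|$ reaches the nondecreasing barrier $\frac12+(\omega t+8)_+/32$. Then
$$|\pi(t)|\le|\pi(t_0)|\ \text{ for }t\le t_0,\qquad\operatorname{sign}(\pi(t_0))\,\dot\pi(t_0)\ge\omega/32. \tag{24}$$
Let $\hat e=\operatorname{sign}(\pi(t_0))\,\xi(0)/\|\xi(0)\|$. By (20) and (21), $\dot\pi=-\langle\xi(0),\eta\rangle/b^2+O(\omega^2)$ and $\|\xi(0)\|\le3\omega b$. So for $\tau_0$ large,
$$-\langle\hat e,\eta(t_0)\rangle\ge b/100. \tag{25}$$

**– Interpolation.** For $\iota=(i,t)\in\{1,2\}\times[-T,t_0]$, put
$$x_\iota=x_i(t),\qquad\hat z_\iota=z_i(t)-\mu x_\iota,\qquad\hat p_\iota=p(t)-\frac\mu2\|x_\iota\|^2.$$
This substitution lowers the left side in Lemma 5 by exactly $\frac\mu2\|x_\iota-x_{\iota'}\|^2$. Since $\|\cdot\|_*\le\|\cdot\|$ and $\mu\le1$, we obtain
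$$\hat p_\iota-\hat p_{\iota'}-\langle x_{\iota'},\hat z_\iota-\hat z_{\iota'}\rangle\ge\frac\mu4\|\hat z_\iota-\hat z_{\iota'}\|_*^2. \tag{26}$$
Let $\mathcal K$ be the convex hull of the points $\hat z_\iota$, which is compact. Define
$$\psi(z)=\max_\iota\Big\{\hat p_\iota+\langle x_\iota,z-\hat z_\iota\rangle+\frac\mu4\|z-\hat z_\iota\|_*^2\Big\}\quad\text{on }\mathcal K,\qquad\psi=+\infty\ \text{ elsewhere}.$$
By (26), $\psi(\hat z_\iota)=\hat p_\iota$, so $x_\iota\in\partial\psi(\hat z_\iota)$. The function $\psi$ is closed and $\frac\mu2$-strongly convex for $\|\cdot\|_*$. Hence $\psi^\star$ is finite and continuously differentiable, with gradient in $\mathcal K$. We take
$$\phi=\psi^\star+\frac\mu2\|\cdot\|^2.$$
Then $\nabla\phi(x_i(t))=z_i(t)$ for $t\le t_0$. By uniqueness, the solution of (4) follows the prescribed curves up to time $t_0$.

### C. Proof of Theorem 4

**– Regularity.** By (17) and (21), the two blocks of any point of $\mathcal K$ have norms at most $CK\sqrt\alpha$ and $Cb\sqrt\tau$. Let $D=\nabla\psi^\star(x)-\nabla\psi^\star(\tilde x)$. Strong convexity gives $\frac\mu2\|D\|_*^2\le\|D\|\|x-\tilde x\|$. According to which block of $D$ is larger,
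$$\|D\|\le C\min\{K^2\|x-\tilde x\|,\,K\sqrt\alpha\}\qquad\text{or}\qquad\|D\|\le C\min\{\tau\|x-\tilde x\|,\,b\sqrt\tau\}.$$
A minimum is at most a weighted geometric mean, so
$$\|D\|\le C\big(K^{1+\nu}\alpha^{(1-\nu)/2}+\tau^{(1+\nu)/2}b^{1-\nu}\big)\|x-\tilde x\|^\nu. \tag{27}$$

**– Initial energy.** At time $-T$, convexity and the same block bounds give
$$\mathcal D(0,z_i)\le\langle\nabla\phi(x_i)-\nabla\phi(0),x_i\rangle\le C\big(K\alpha+b\sqrt\tau\cdot b\omega\big)+\mu\|x_i\|^2\le CK\alpha.$$
Also $\|\mathbf w\|^2=\frac12\|\mathbf y^\star\|^2\le4b^2$. Thus $V_0\le CK\alpha$.

**– Error after the wall is hit.** For $t\ge t_0$, let $\xi$ and $\zeta$ denote the second blocks of $(x_1-x_2)/2$ and $(z_1-z_2)/2$ along the true solution. Continue $\eta$ by $\dot\eta=\xi$. The costs are quadratic in this block, so (20) still holds. Let $m=\max_{[t_0,t_0+1]}\|\xi\|$.

At all times $z_i-\mu x_i\in\mathcal K$. By (24), the second block of any point of $\mathcal K$ has inner product with $\hat e$ at most $\langle\hat e,\zeta(t_0)-\mu\xi(t_0)\rangle$ in absolute value. The same bound holds for half the difference of two such points. Therefore
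$$\langle\hat e,\zeta(t_0+1)-\zeta(t_0)\rangle\le\mu\langle\hat e,\xi(t_0+1)-\xi(t_0)\rangle\le2m.$$
On the other hand, integrating (20) and using (25) gives
$$\langle\hat e,\zeta(t_0+1)-\zeta(t_0)\rangle\ge b/50-4m.$$
Hence $m\ge b/300$. When this maximum is attained, $\|x_1-x_2\|\ge2m$, and the second block of at least one $x_i$ has norm at least $m$. So
$$\min\Big\{\max_iF(x_i)-F^\star,\ \|x_1-x_2\|^2\Big\}\ge m^2\ge c\,\alpha e^{-K}. \tag{28}$$
The time $t$ elapsed since the start of the run lies in $[\tau e^K/2,\ \tau e^K]$.

**– Choice of parameters.** For (a), let $\gamma=(1+\nu)/(1-\nu)$, $\alpha=K^{-2\gamma}$ and $\tau=e^{K/\gamma}$, and let $K\to\infty$. For large $K$ we have $\tau\ge\max\{K^2,\tau_0\}$ and $V_0\le1$.

The parenthesis in (27) is at most $2$. The remaining part $\mu x$ of $\nabla\phi$ is $\nu$-Hölder, with an absolute constant, on the ball of radius $R\le\sqrt{2/\mu}$. So (9) holds with an absolute $H$. Finally, $\tau e^K=e^{2K/(1+\nu)}$. This gives $e^{-K}\ge(2t)^{-(1+\nu)/2}$ and, for large $K$, $K\le\log t$. Now (28) proves (a).

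For (b), take $K=1$, fix $\alpha$ small enough that $V_0\le1$, and let $\tau\to\infty$. ∎

**Remark.** We may add $\epsilon\|\bar x\|^2$ to $f_0$, with $\epsilon>0$ small depending on the instance. By continuous dependence on a finite time interval, (28) changes by at most a factor of two, and $F$ becomes strongly convex. So Theorem 4 also applies under the assumptions of [1] to any bound that does not involve the strong convexity modulus of $F$.

## V. Conclusion

Distributed mirror descent with integral feedback does not need strong convexity of the objective. For smooth convex costs with an interior minimizer, its dimension-free worst-case last-iterate rate is $t^{-(1+\nu)/2}$ up to logarithms, where $\nu$ is the Hölder exponent of $\nabla\phi$. Within this scale, it matches centralized mirror descent exactly when $\nu=1$.

For $\nu<1$, the lower bounds use instances whose dimension grows with the horizon, so the best exponent in a fixed dimension is not settled here. Rates at boundary minimizers and last-iterate rates for the Euler discretization in [1] also remain open.

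## References

[1] Y. Sun and S. Shahrampour, "Distributed mirror descent with integral feedback: Asymptotic convergence analysis of continuous-time dynamics," *IEEE Control Systems Letters*, vol. 5, no. 5, pp. 1507–1512; arXiv:2009.06747, 2020.

[2] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, pp. 781–786, 2014.

[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[4] Y. Sun and S. Shahrampour, "Linear convergence of distributed mirror descent with integral feedback for strongly convex problems," arXiv:2011.12233, 2020.

[5] A. Borovykh, N. Kantas, P. Parpas, and G. A. Pavliotis, "Stochastic mirror descent for convex optimization with consensus constraints," arXiv:2201.08642, 2022.

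[6] Y. Sun, M. Fazlyab, and S. Shahrampour, "On centralized and distributed mirror descent: Convergence analysis using quadratic constraints," arXiv:2105.14385, 2021.

[7] Y. Yu and B. Açıkmeşe, "RLC circuits-based distributed mirror descent method," *IEEE Control Systems Letters*, vol. 4, no. 3, pp. 548–553, 2020.

[8] G. Chen, W. Li, G. Xu, and Y. Hong, "Distributed mirror descent algorithm with Bregman damping for nonsmooth constrained optimization," arXiv:2108.12136, 2021.

[9] Y. Zhao, X. Liao, X. He, and C. Li, "Accelerated primal-dual mirror dynamics for centralized and distributed constrained convex optimization problems," arXiv:2205.15983, 2022.

[10] P. Mertikopoulos and M. Staudigl, "On the convergence of gradient-like flows with noisy gradient input," *SIAM Journal on Optimization*, vol. 28, no. 1, 2018.

[11] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

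[12] Z. Liu and Z. Zhou, "Revisiting the last-iterate convergence of stochastic gradient methods," arXiv:2312.08531, 2023.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, 2017.

[14] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, vol. 194, 2022.
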